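# Sharp Rate Limits of Distributed PID Control for Consensus of Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast heterogeneous first-order linear agents can reach consensus under distributed PID control, when the undirected graph, its nonnegative weights and the nonnegative gains are all free. If no agent is unstable and at least one is stable, the optimal rate is at least that of the fastest agent and less than twice that rate. Both constants are sharp, the second in the limit of large networks. For one stable agent among pure integrators, the unique optimal graph is a uniform path, and its rate does not depend on its length. An example uses the node data of a power grid model.

## I. Introduction

Distributed integral action removes the disagreement that constant disturbances leave in a diffusively coupled network [1], [2]. Burbano and di Bernardo [3] proposed a distributed PID protocol for first-order agents with different poles, and later studied a multiplex PI version [4]. They computed the convergence rate for identical agents. For heterogeneous agents they considered sufficient conditions for convergence.

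The usual benchmark in the heterogeneous case is the *average* agent. Strongly coupled networks follow their averaged, or blended, dynamics [5], [6]. Lee and Shim [7] showed that PI coupling can bring the convergence rate arbitrarily close to the blended one. This benchmark can be poor: if one agent has decay rate $a$ and the other $N-1$ are integrators, it equals $a/N$.

Edge weights are a classical means of accelerating consensus among identical agents [8]. We ask what they can do for the protocol of [3]: *can a heterogeneous network converge as fast as its fastest agent, or faster?* To our knowledge, this question has not been considered.

Let $a_1\ge\dots\ge a_N$ be the decay rates of the uncoupled agents, with mean $\bar a>0$. We prove the following.

- No choice of graph and gains gives a rate above $a_1+\sqrt{a_1(a_1-\bar a)}$, or above $a_1$ if $a_1=a_2$.
- If $a_2+\dots+a_N\ge0$, an explicit PI design has rate exactly $a_1$.
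- Suppose $a_2=\dots=a_N=c<a_1$. For $c<0$ the rate $a_1$ is unattainable. For $c=0$ it is optimal and is attained only by a path. For $c>0$ the optimal rate tends to the upper bound as $N\to\infty$.

The closest earlier ideas come from vibrations and platoons. Veselić [9] assigned the spectrum of a system with one damper by choosing both its undamped frequencies and its damping vector. Freitas and Lancaster [10] bounded decay rates through the product of the eigenvalues. Here the local damping is prescribed, and a single Laplacian must supply all three control actions.

Symmetric platoons tied to a position reference have stability margin of order $1/N^2$ [11]. Our optimal path behaves instead like a line with a matched end, as in wave-absorbing control [12]. Factorizations of the closed loop are used in serial consensus [13] and in the bidirectional platoons of Pates [14]. We construct two nonsymmetric factors whose product is an undirected Laplacian and whose sum reproduces the given agents.

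## II. Mathematical Preliminaries

Throughout, $N\ge2$. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean and spectral norms. A *Laplacian* is a symmetric matrix $L$ with $L_{ij}=-w_{ij}\le0$ for $i\ne j$ and $\ker L=\mathrm{span}\{\mathbf 1\}$. It thus describes a connected undirected graph. Deleting the rows and columns indexed by $S$ gives the matrix $L_{[S]}$.

**Lemma II.1.** The minors $\det L_{[i]}$ all have the same value $\kappa>0$. For a diagonal matrix $D$ and a scalar $t$,

$$\det(D+tL)=\kappa\,t^{N-1}\operatorname{tr}D+\sum_{|S|\ge2}t^{N-|S|}\det L_{[S]}\prod_{i\in S}D_{ii}.\tag{1}$$

*Proof.* The first claim is the matrix-tree theorem. The second is the expansion in principal minors, with $\det L=0$. ∎

### A. Factorization of a Laplacian

Let $1=a_1\ge\dots\ge a_N$, $A=\operatorname{diag}\{a_i\}$ and $g_j=a_1+\dots+a_j$. Assume $g_N\ge1$. The sequence $g_j$ is concave, so $g_j\ge1$ for all $j$.

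For $j\ge2$, set $r_j=\sqrt{1-a_j}$ and

$$\cos\vartheta_j=\frac{\sqrt{g_{j-1}g_j}-r_j}{1+g_{j-1}},\qquad \sin\vartheta_j=\frac{\sqrt{g_j}+r_j\sqrt{g_{j-1}}}{1+g_{j-1}},\qquad d_j=r_j\cos\vartheta_j .$$

The angle is well defined because $g_j+r_j^2=1+g_{j-1}$. Its sine is positive. Its cosine is nonnegative, since

$$g_{j-1}g_j-r_j^2=(g_j-1)(1+g_{j-1}).\tag{2}$$

Direct substitution gives

$$\sqrt{g_{j-1}}\cos\vartheta_j+\sin\vartheta_j=\sqrt{g_j},\qquad \sqrt{g_{j-1}}\sin\vartheta_j-\cos\vartheta_j=r_j,\qquad \sqrt{g_j}\sin\vartheta_j=1+d_j.\tag{3}$$

Starting from $y^{(1)}=e_1$, define

$$y^{(j)}=\cos\vartheta_j\,y^{(j-1)}+\sin\vartheta_j\,e_j,\qquad b^{(j)}=\sin\vartheta_j\,y^{(j-1)}-\cos\vartheta_j\,e_j,$$

and let $y=y^{(N)}$. The vectors $b^{(2)},\dots,b^{(N)},y$ form an orthonormal basis, of the type introduced by Soules [15]. Finally, put

$$R=\sum_{j=2}^N r_j\,b^{(j)}e_j^T,\qquad X=I-R-yy^T,\qquad Y=I-R^T.$$

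**Lemma II.2.** The product $L=YX$ is a Laplacian, with weights

$$w_{ij}=R_{ij}+y_iy_j\qquad(i<j).\tag{4}$$

Moreover, $X+Y=A+L$, $X\mathbf 1=0$, $y^TX=0$, and

$$\det(sI+Y)=(s+1)\prod_{j=2}^N(s+1+d_j),\qquad \det(sI+X)=s\prod_{j=2}^N(s+1+d_j).\tag{5}$$

*Proof.* Orthonormality gives $R^TR=I-A$ and $R^Ty=0$. Hence $y^TX=0$ and

$$YX=2I-A-R-R^T-yy^T=X+Y-A,$$

which is symmetric. Each $y^{(j)}$ is nonnegative and supported on $\{1,\dots,j\}$. Thus $R$ is upper triangular, with diagonal $(0,-d_2,\dots,-d_N)$ and nonnegative entries above it. This gives (4) with $w_{ij}\ge0$, and the first determinant in (5). The second follows from $y^T((s+1)I-R)^{-1}y=1/(s+1)$.

By (3) and induction, $\mathbf 1^Ty^{(j)}=\sqrt{g_j}$ and $\mathbf 1^Tb^{(j)}=r_j$. Expanding $\mathbf 1$ in the orthonormal basis gives $\mathbf 1=R\mathbf 1+yy^T\mathbf 1$, so $X\mathbf 1=0$. By (5), $Y$ is invertible and $\ker X$ is one-dimensional. Therefore $\ker L=\mathrm{span}\{\mathbf 1\}$. ∎

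## III. Problem Formulation

We use the agents and protocol of [3]:

$$\dot x_i=\rho_ix_i+\delta_i+u_i,\qquad u=-L\Big(\alpha x+\beta\int_0^t x\,d\tau+\gamma\dot x\Big).$$

Here $\Delta=(\delta_i)$ is constant, $\alpha>0$ and $\beta,\gamma\ge0$. Put $a_i=-\rho_i$ and label the nodes so that $a_1\ge\dots\ge a_N$. As above, $A=\operatorname{diag}\{a_i\}$ and $g_j=a_1+\dots+a_j$, and we set $\bar a=g_N/N$.

With $\tilde L=I+\gamma L$ and $z=-\beta\tilde L^{-1}L\int_0^tx\,d\tau$, the closed loop is

$$\dot x=-\tilde L^{-1}(A+\alpha L)x+z+\tilde L^{-1}\Delta,\qquad \dot z=-\beta\tilde L^{-1}Lx.\tag{6}$$

For $\beta>0$ its state space is $\mathbb R^N\times\mathbf 1^\perp$. Its characteristic polynomial $p$ is monic of degree $2N-1$. Eliminating $z$ gives

$$s\,p(s)\det\tilde L=\det Q(s),\qquad Q(s)=s(sI+A)+q(s)L,\qquad q(s)=\gamma s^2+\alpha s+\beta.\tag{7}$$

The factor $s$ accounts for the constraint $\mathbf 1^Tz=0$.

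**Definition III.1** (*Optimal rate*). A *design* is a choice of $(L,\alpha,\beta,\gamma)$ with $\beta>0$. Its *rate* is $\mu=-\max\{\operatorname{Re}s:p(s)=0\}$. The *optimal rate* $\mu^*$ is the supremum of $\mu$ over all designs.

If $\mu>0$, all states tend to $x_\infty=\sum_i\delta_i/g_N$ and the inputs stay bounded. This is admissible consensus in the sense of [3]. Unless the agents are identical, $Q(s)\mathbf 1\ne0$ for $s\ne0$. Every mode of a stable design is then visible in the differences $x_i-x_j$, so $\mu$ is also their worst-case decay rate.

By (1) and (7),

$$p(0)\det\tilde L=\kappa\beta^{N-1}g_N.\tag{8}$$

Thus $\mu>0$ requires $\bar a>0$, **which we assume from now on**.

Replacing $(A,\alpha,\beta)$ by $(\theta A,\theta\alpha,\theta^2\beta)$ multiplies all poles by $\theta>0$. We may therefore normalize $a_1=1$.

The next proposition records why $\bar a$ is the usual benchmark.

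**Proposition III.1.** If $\beta=0$, the decay rate of the $x$-dynamics is at most $\bar a$. If $\beta>0$ and $L$ is replaced by $kL$, a pole tends to $-\bar a$ as $k\to\infty$.

*Proof.* For $\beta=0$ the rate is the minimum of $v^T(A+\alpha L)v/v^T\tilde Lv$, and $v=\mathbf 1$ gives $\bar a$. In the second case, (1) shows that $k^{1-N}\det Q(s)\to N\kappa\,s(s+\bar a)q(s)^{N-1}$. Hurwitz's theorem then applies. ∎

## IV. Convergence Analysis

The analysis has two stages. We first show that a fast design must place a zero of $q$ in a specific interval, which yields an upper bound. We then construct designs that reach the rate $a_1$ and, for identical followers, designs that approach the upper bound.

### A. Step 1: Location of the Controller Zero

**Lemma IV.1.**

(a) If $\mu>a_1$, then $q(-\zeta)=0$ for some $\zeta>0$ with $a_2<\zeta<a_1$.

(b) If $\mu\ge a_1$ and the agents are not identical, then $q(-\zeta)=0$ for some $\zeta\in(0,a_1]$.

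*Proof.* For real $s$, the matrix $Q(s)$ is symmetric. For small $s<0$ it has at least $N-1$ positive eigenvalues, because $Q(0)=\beta L$. Its determinant is negative by (7) and (8). Since $Q(s)$ is nonsingular on $(-\mu,0)$, it has exactly one negative eigenvalue throughout this interval. Now

$$Q(-a_1)=a_1(a_1I-A)+q(-a_1)L,$$

where $a_1I-A$ and $L$ are positive semidefinite.

In case (a), this matrix has a negative eigenvalue, so $q(-a_1)<0$. As $q(0)>0$, there is a zero $-\zeta\in(-a_1,0)$. The matrix $Q(-\zeta)=\zeta(\zeta I-A)$ is nonsingular with exactly one negative eigenvalue. Hence $a_2<\zeta<a_1$.

In case (b), $Q(-a_1)$ is not positive definite, by continuity. The kernels of $a_1I-A$ and $L$ meet only at zero. Hence $q(-a_1)\le0$. ∎

**Theorem IV.1.** Every design satisfies

$$\mu\le a_1+\sqrt{a_1(a_1-\bar a)}<2a_1.\tag{9}$$

If $a_1=a_2$, every design satisfies $\mu\le a_1$.

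*Proof.* The second claim follows from Lemma IV.1(a). For the first, suppose $\mu>a_1$ and take $\zeta$ from that lemma. Every root of $p$ is at distance at least $\mu-\zeta$ from $-\zeta$. Evaluating (7) at $-\zeta$ removes the coupling term and gives

$$(\mu-\zeta)^{2N-1}\le|p(-\zeta)|=\frac{\zeta^{N-1}\prod_i|\zeta-a_i|}{\det(I+\gamma L)}.\tag{10}$$

Also,

$$\sum_i|\zeta-a_i|=(N-2)\zeta+2a_1-g_N\le N(a_1-\bar a).$$

By the arithmetic-geometric mean inequality, the right side of (10) is at most

$$a_1^{N-1}(a_1-\bar a)^N\le[a_1(a_1-\bar a)]^{(2N-1)/2}.$$

Since $\zeta<a_1$, (9) follows. ∎

### B. Step 2a: Reaching the Fastest Node

**Theorem IV.2.** Suppose $a_2+\dots+a_N\ge0$. Let $L$ be the Laplacian of Lemma II.2 for the numbers $a_j/a_1$, and take

$$\alpha=a_1,\qquad\beta=a_1^2,\qquad\gamma=0.$$

Then

$$p(s)=(s+a_1)\prod_{j=2}^N\big(s+a_1(1+d_j)\big)^2,\tag{11}$$

so $\mu=a_1$. If also $a_1>a_2$ and $a_2+\dots+a_N>0$, a sufficiently small decrease of $\beta$ gives $\mu>a_1$.

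*Proof.* Let $a_1=1$. By Lemma II.2,

$$Q(s)=s^2I+s(X+Y)+YX=(sI+Y)(sI+X).$$

Now (5) gives (11), and all $d_j\ge0$.

Under the additional assumptions, $r_j>0$ and $g_j>1$ for $j\ge2$. By (2), all $d_j$ are positive, so the pole $-1$ is simple. For $\beta=1-\epsilon$ with $\epsilon>0$ small, it moves to a real pole $-\mu_\epsilon$, which remains the slowest. Evaluating (7) at $s=-\beta$ gives

$$(\mu_\epsilon-\beta)\Big(\prod_{j\ge2}d_j^2+o(1)\Big)=\epsilon\Big(\prod_{j\ge2}r_j^2+o(1)\Big).$$

Therefore

$$\mu_\epsilon=1+\epsilon\Big(\prod_{j\ge2}(\cos\vartheta_j)^{-2}-1+o(1)\Big)>1.\qquad∎$$

Repeated poles can hide a long transient. When no agent is unstable, the transient can be bounded as follows.

**Proposition IV.1.** Let $a_1=1$ and $a_N\ge0$, and put

$$T=\sum_{j=1}^N\frac1{g_j}\le\min\Big\{N,\frac{1+\ln N}{\bar a}\Big\}.$$

For every $\theta\in(0,1)$, the design with poles (11) satisfies

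$$\|x(t)-x_\infty\mathbf 1\|\le N^{3/2}\Big(t+\frac1\theta\Big)\exp\Big[-\theta\Big(t-\frac{2T}{1-\theta}\Big)\Big]\big(3\|x(0)\|+\|\Delta\|\big).$$

*Proof.* The bound on $T$ follows from $g_j\ge\max\{1,j\bar a\}$.

Define a vector $v$ recursively by $v_1=1$ and

$$v_j=\frac{1+d_j}{1-\theta+d_j}\,\bar v_{j-1},\qquad\text{where }\ \bar v_j=\frac{v^Ty^{(j)}}{\sqrt{g_j}}.$$

Here $\bar v_j$ is a weighted mean of $v_1,\dots,v_j$. We have $(R^Tv)_1=0$. For $j\ge2$, (3) and $r_j\le1$ give

$$(R^Tv)_j=(r_j^2+d_j)\bar v_{j-1}-d_jv_j\le(1-\theta)v_j,$$

$$\frac{\bar v_j}{\bar v_{j-1}}=1+\frac{\theta(1+d_j)}{g_j(1-\theta+d_j)}\le1+\frac{\theta}{(1-\theta)g_j}.$$

Since $\bar v_{j-1}\le v_j\le\bar v_{j-1}/(1-\theta)$ and $g_1=1$, it follows that $1\le v_j\le e^{\theta T/(1-\theta)}$.

The matrix $-Y$ has nonnegative off-diagonal entries, and $-Yv\le-\theta v$. Thus $e^{-tY}$ is entrywise nonnegative and $e^{-tY}v\le e^{-\theta t}v$. Consequently

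$$\|e^{-tY}\|\le Ce^{-\theta t},\qquad C=\sqrt N\,e^{\theta T/(1-\theta)}.$$

By (6), the vector $\xi=\dot x+Xx$ satisfies $\dot\xi=-Y\xi$ and $\xi(0)=\Delta-Yx(0)$. Here $\|Y\|\le2$, because $R^TR=I-A$.

The projection $\Pi=I-\mathbf 1y^T/\sqrt{g_N}$ satisfies $\Pi X=X\Pi=X$ and $\|\Pi\|=\|I-\Pi\|\le\sqrt N$. Since $X=Y^T$ on its range $y^\perp$,

$$\Pi\dot x=-Y^T\Pi x+\Pi\xi,\qquad (I-\Pi)\dot x=(I-\Pi)\xi.$$

Solve the first equation on $[0,t]$ and integrate the second over $[t,\infty)$. This gives

$$\|x(t)-x_\infty\mathbf 1\|\le\sqrt N\,e^{-\theta t}\big[C\|x(0)\|+(C^2t+C/\theta)\|\xi(0)\|\big],$$

which implies the claim. ∎

**Remark IV.1.** Note that:

- Some waiting time is unavoidable. Suppose $a_N\ge0$, $\Delta=0$, $x(0)=\mathbf 1$, and $|x_i|\le K$ at all times. Since $\mathbf 1^Tu=0$, the mean state is at least $1-K\bar at$.
- The design uses all the $a_i$, and its graph is complete in general. Its repeated poles can be sensitive to errors in the data.

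### C. Step 2b: Identical Followers

The next result shows that the hypothesis of Theorem IV.2 cannot be dropped, and that (9) is asymptotically exact.

**Theorem IV.3.** Let $a_1=a$ and $a_2=\dots=a_N=c<a$, with $\bar a>0$.

(i) If $c<0$, every design has $\mu<a$.

(ii) If $c=0$, then $\mu^*=a$. A design attains this rate if and only if $\gamma=0$, $\beta=a\alpha$, and the graph is a path with endpoint $1$ and all weights equal to $a/\alpha$. In that case $p(s)=(s+a)^{2N-1}$.

(iii) If $c>0$, then, with $a$ and $c$ fixed,

$$\lim_{N\to\infty}\mu^*=a+\sqrt{a(a-c)}.$$

*Proof.* For (i) and (ii), let $a=1$ and consider a design with $\mu\ge1$. Its poles $s_k$ satisfy $|s_k|\ge1$. Lemma IV.1(b) gives $\zeta\in(0,1]$ with

$$\frac\alpha\beta=\frac1\zeta+\frac{\gamma\zeta}\beta\ge1.\tag{12}$$

(i) Write $c=-\epsilon$. Then $Q(\epsilon)=\epsilon(1+\epsilon)e_1e_1^T+q(\epsilon)L$. By (1), (7) and (8),

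$$\frac{p(\epsilon)}{p(0)}=\frac{1+\epsilon}{1-(N-1)\epsilon}\Big(\frac{q(\epsilon)}\beta\Big)^{N-1}.$$

By (12), $q(\epsilon)/\beta\ge1+\epsilon$. Also $0<1-(N-1)\epsilon<(1+\epsilon)^{-(N-1)}$. Hence the ratio exceeds $(1+\epsilon)^{2N-1}$. But it equals $\prod_k|1-\epsilon/s_k|\le(1+\epsilon)^{2N-1}$, a contradiction.

(ii) In Lemma II.2 we now have $r_j=1$, $\vartheta_j=\pi/2$ and $y^{(j)}=e_j$. The construction therefore produces the Laplacian $L_0$ of the unit path, and (11) proves sufficiency.

Conversely, (1) gives $\det Q(s)=\kappa\,q(s)^{N-1}(s+Ns^2)+O(s^3)$. Hence

$$2N-1\le N+(N-1)\frac\alpha\beta=\frac{p'(0)}{p(0)}=\sum_k\operatorname{Re}\Big(-\frac1{s_k}\Big)\le2N-1.$$

Equality forces $\alpha=\beta$ and $s_k=-1$ for all $k$. By (12), it also forces $\gamma=0$. Absorb $\alpha$ into $L$, so that $\alpha=\beta=1$.

It remains to identify the graph. Put $w=s+1$ and $\lambda=2-w-1/w$. Then

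$$w^{-N}\det Q=\det(L-\lambda I)+(1-1/w)\det(L_{[1]}-\lambda I).$$

The left side is known, and replacing $w$ by $1/w$ leaves $\lambda$ unchanged. The two resulting equations determine both determinants. They therefore determine their ratio $e_1^T(L-\lambda I)^{-1}e_1$, so $e_1^TL^ke_1=e_1^TL_0^ke_1$ for all $k$. The vectors $L_0^ke_1$ span $\mathbb R^N$. It follows that $L=OL_0O^T$ for an orthogonal $O$ with $Oe_1=e_1$.

Suppose that $Oe_i=e_i$ for all $i\le j$, where $j<N$. Then

$$Le_j=L_0e_j+e_{j+1}-Oe_{j+1}.$$

The unit vector $Oe_{j+1}$ vanishes in its first $j$ coordinates. Its other entries are the weights $w_{ij}\ge0$. They sum to $1$, because the columns of $L$ and $L_0$ sum to zero. Hence $Oe_{j+1}$ is a coordinate vector, and after relabeling it is $e_{j+1}$. Induction gives $L=L_0$.

(iii) Since $\bar a>c$, Theorem IV.1 gives $\mu^*\le a+\sqrt{a(a-c)}$. For each $\tau_0\in(0,1)$ and all sufficiently large $N$, Appendices A and B construct a design with

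$$\mu\ge a+\tau_0\sqrt{a(a-c)}-o(1).$$

Letting $N\to\infty$ and then $\tau_0\to1$ completes the proof. ∎

**Corollary IV.1.** If $a_1>0$ and $a_N\ge0$, then

$$a_1\le\mu^*<2a_1.$$

Equality holds on the left if and only if $a_2=0$ or $a_2=a_1$. The constant $2$ cannot be replaced by a smaller constant valid for all such networks.

*Proof.* Theorems IV.1 and IV.2 give the two bounds, equality for $a_2=a_1$, and strict inequality for $0<a_2<a_1$. Theorem IV.3(ii) covers $a_2=0$. The last claim follows from Theorem IV.3(iii) with $c/a$ small. ∎

## V. Example

We take the node data of the six-inverter example in [3], but treat all couplings as design variables. After sorting, the local gains give

$$(a_1,\dots,a_6)=(6,4,2,0,0,0),\qquad\bar a=2.$$

By Proposition III.1, P and PD coupling cannot exceed rate $2$ on any graph. The same holds for PID coupling in the limit of uniformly increasing weights.

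Theorem IV.2 prescribes $\alpha=6$, $\beta=36$ and $\gamma=0$. The weights (4), rounded for display, are:

| $w_{ij}$ | $j=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| $i=1$ | 0.539 | 0.270 | 0.128 | 0.044 | 0.019 |
| $2$ | | 0.706 | 0.335 | 0.115 | 0.049 |
| $3$ | | | 0.876 | 0.302 | 0.129 |
| $4$ | | | | 0.922 | 0.395 |
| $5$ | | | | | 1.185 |

With the exact weights,

$$p(s)=(s+6)\,(s+5+\sqrt5)^2\,\Big(s+\tfrac{9+3\sqrt5}2\Big)^2(s+8)^6.$$

The rate is $6$, three times the blended rate. Theorems IV.1 and IV.2 also give $6<\mu^*\le6+\sqrt{24}<10.9$.

Now remove the two weaker local controllers. The blended rate drops to $1$. The unit path starting at node $1$, with the same gains, has $p(s)=(s+6)^{11}$. By Theorem IV.3(ii), no other topology attains this rate.

## VI. Conclusions and Future Work

For stable or integrating first-order agents, at least one of them stable, a suitably weighted undirected PI network converges at the rate of its fastest agent. No PID design doubles this rate, although large networks can come arbitrarily close. None of our constructions uses derivative action, which only decreases the bound (10).

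We have not determined $\mu^*$ exactly for finite networks with $a_1>a_2>0$. When $0<\sum_i a_i<a_1$, we have proved only upper bounds. The best rate on a prescribed graph, or under uncertainty in the node dynamics, also remains to be studied.

## Appendix A. Construction of the Network in Theorem IV.3(iii)

We first prescribe the spectral measure of $L$ at node $1$. Recovering a measure from prescribed zeros in this way is familiar from Jost functions of Jacobi matrices [16].

### 1) The measure

For $r,\tau\in(0,1)$ and an integer $n\ge2$, put

$$\lambda(\omega)=(1-r\omega)(1-r/\omega),\qquad\lambda_\pm=(1\pm r)^2,$$

$$B(\omega)=\omega\Big(\frac{\omega+\tau}{1+\tau\omega}\Big)^{2n-1},\qquad h=r^2+r\tau^{2n-1}.$$

Define

$$m(\omega)=\frac r{h(1-B)}\Big[\frac\omega{1-r\omega}+\frac B{r-\omega}\Big]=\frac rh\Big[\frac\omega{1-r\omega}+\frac{\omega-1/\omega}{\lambda(\omega)}\,\frac B{1-B}\Big].\tag{13}$$

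We claim that

$$m(\omega)=\int\frac{d\nu(x)}{x-\lambda(\omega)}\tag{14}$$

for a probability measure $\nu$ with $n-1$ atoms in $(\lambda_-,\lambda_+)$ and one atom at $0$. The mass at $0$ is $1/\mathcal N$, where

$$\mathcal N=\frac h{1-r^2}\Big(\frac1{B(r)}-1\Big).$$

Since $B(1/\omega)=1/B(\omega)$, the first expression in (13) is invariant under $\omega\mapsto1/\omega$. Thus $m$ is a rational function of $\lambda$. Its only pole in $|\omega|<1$ is at $\omega=r$, where $\lambda=0$. The second expression gives the stated mass there.

On the unit circle write $B(e^{i\phi})=e^{i\Phi(\phi)}$. Then $\Phi'>0$, and $\Phi$ runs from $0$ to $2n\pi$ on $[0,\pi]$. The singularities of (13) at $\omega=\pm1$ are removable. Each of the $n-1$ interior solutions of $B=1$ gives a simple pole, with mass

$$\frac{4r^2\sin^2\phi}{h\,\lambda(e^{i\phi})\,\Phi'(\phi)}>0.$$

Finally, the choice of $h$ gives $m\sim\omega/r\sim-1/\lambda$ as $\omega\to0$. Hence there is no polynomial part and the total mass is $1$. This proves the claim.

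### 2) The parameters

Fix $0<\tau_0<\tau_1<1$. For $\tau\in[\tau_0,\tau_1]$, let $r\in(0,1)$ be the positive root of

$$1-r^2=(c/a)(1+r\tau^{2n-1}).\tag{15}$$

It depends continuously on $\tau$. As $n\to\infty$, uniformly in $\tau$,

$$r\to r_\infty=\sqrt{1-c/a},\qquad \frac{\ln\mathcal N}{2n}\to F(\tau)=\ln\frac{1+r_\infty\tau}{r_\infty+\tau}.$$

The function $F$ is positive and strictly decreasing. Choose $F_*$ strictly between $F(\tau_1)$ and $F(\tau_0)$, and let $n=\lceil\ln N/(2F_*)\rceil$. For large $N$, we have $\mathcal N>N$ at $\tau_0$ and $\mathcal N<N$ at $\tau_1$. We can therefore fix $\tau\in[\tau_0,\tau_1]$ with $\mathcal N=N$. Note that $n\to\infty$ and $n=O(\ln N)$.

### 3) The graph

Let $J$ be multiplication by $x$ on the real $n$-dimensional space $L^2(\nu)$. Let $\varphi$ equal $N$ at $0$ and vanish at the other atoms. Then

$$\langle f,\varphi\rangle=f(0),\qquad\|\varphi\|^2=N,\qquad J\varphi=0.$$

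Appendix B proves the following.

**Lemma A.1.** For all sufficiently large $N$, the space $L^2(\nu)$ has an orthonormal basis $f_1=1,f_2,\dots,f_n$ such that $f_j(0)>0$, each $n_j=f_j(0)^2$ is an integer, and $\langle f_i,Jf_j\rangle\le0$ for $i\ne j$.

By Parseval's identity, $\sum_jn_j=N$. Partition the nodes into cells of sizes $n_j$, the first cell being $\{1\}$. Let $V:L^2(\nu)\to\mathbb R^N$ be the isometry sending $f_j$ to the normalized indicator of cell $j$. Then $V1=e_1$ and $V\varphi=\mathbf 1$. Set

$$L=VJV^*+\lambda_+(I-VV^*).$$

Entries between cells $i\neq j$ equal $\langle f_i,Jf_j\rangle/\sqrt{n_in_j}\le0$. Off-diagonal entries within cell $j$ equal $(\langle f_j,Jf_j\rangle-\lambda_+)/n_j\le0$. The kernel is spanned by $\mathbf 1$. Thus $L$ is a Laplacian, and $e_1^T(L-\lambda(\omega)I)^{-1}e_1=m(\omega)$.

### 4) The poles

Take $A=(1-r^2)I+he_1e_1^T$, $\alpha=\beta=1$ and $\gamma=0$. With $s+1=r\omega$,

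$$Q(s)=r\omega\,(L-\lambda(\omega)I)+h(r\omega-1)e_1e_1^T.$$

The matrix determinant lemma and (13) give

$$\det Q=\det\big[r\omega(L-\lambda(\omega)I)\big]\cdot\frac{1-\omega^2}{(\omega-r)(1-B)}\Big(\frac{\omega+\tau}{1+\tau\omega}\Big)^{2n-1}.$$

The first factor is a polynomial, so $s=-1-r\tau$ is a root of multiplicity at least $2n-1$.

The range of $V$ and its orthogonal complement are invariant under $Q(s)$. On the complement, $Q(s)=(s+1+r)^2I$. Counting degrees gives

$$p(s)=(s+1+r\tau)^{2n-1}(s+1+r)^{2(N-n)}.$$

Here node $1$ has rate $1+r\tau^{2n-1}$ and the others have rate $1-r^2$. By (15), rescaling time turns these into $a$ and $c$. The resulting design has

$$\mu=a\,\frac{1+r\tau}{1+r\tau^{2n-1}}\ge a+\tau_0\sqrt{a(a-c)}-o(1),$$

as required.

## Appendix B. Proof of Lemma A.1

We use a rational version of the Lanczos process; see [17] for the matrices it produces. Its free parameters will be chosen to make each $f_j(0)^2$ an integer.

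From the support of $\nu$, every unit vector $f$ satisfies

$$\lambda_-\big(1-f(0)^2/N\big)\le\langle f,Jf\rangle\le\lambda_+.\tag{16}$$

### 1) One step

Let $f_1=1,f_2,\dots,f_k$ be orthonormal, and let $P$ project onto their orthogonal complement $\mathcal K$. Call this family a *chain* if:

- $f_j(0)>0$ for all $j$;
- $\langle f_i,Jf_j\rangle\le0$ for $i\ne j$;
- each $PJf_i$ is a nonnegative multiple of $PJf_k$.

The vector $f_1$ alone is a chain. Write $M_k=\sum_{j\le k}f_j(0)^2$.

Consider a chain with $k<n$. The operator $J'=PJ|_{\mathcal K}$ is positive definite, because $\varphi\notin\mathcal K$. Since $J\varphi=0$, the vector

$$\xi=J'P\varphi=-\sum_{i\le k}f_i(0)PJf_i$$

is a positive multiple of $-PJf_k$.

An eigenvector of $J'$ orthogonal to $\xi$ would be an eigenvector of $J$ orthogonal to $1$. This is impossible, since each eigenvector of $J$ is supported on a single atom. Hence $J'$ has simple eigenvalues

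$$0<\ell_1<\dots<\ell_D\le\lambda_+,\qquad D=n-k.$$

Its unit eigenvectors $v_i$ can be signed so that $\varphi_i=v_i(0)>0$.

For $0\le\sigma<1/\ell_D$, define the unit vector

$$f=\frac1Z(I-\sigma J')^{-1}\xi=\sum_it_i\varphi_iv_i,\qquad t_i=\frac{\ell_i}{Z(1-\sigma\ell_i)},\tag{17}$$

where $Z>0$ normalizes. Note that $0<t_1<\dots<t_D$.

Appending $f$ gives a chain. Indeed, $f(0)=\sum_it_i\varphi_i^2>0$. Also $\langle f,\xi\rangle>0$, so $\langle f_i,Jf\rangle\le0$ for $i\le k$. Finally, if $P^+$ is the new projection, then $\xi=Z(f-\sigma J'f)$ gives $-P^+\xi=Z\sigma P^+Jf$. This proves the third property.

### 2) The first steps

Fix an integer $k_0>2\big((1+r_\infty)/(1-r_\infty)\big)^2$. For large $N$,

$$n>k_0\ge2\lambda_+/\lambda_-,\qquad N\ge4n\lambda_+/\lambda_-.\tag{18}$$

We construct a chain of length $k_0$ with all $f_j(0)=1$. For $\eta\in[0,1)$, put

$$\sigma(\eta)=\frac\eta{(1+r\eta)(r+\eta)}<\frac1{\lambda_+},\qquad\psi_\eta(x)=\frac r{(r+\eta)(1-\sigma(\eta)x)}.$$

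Thus $\psi_0=1$. Take distinct numbers $\eta_1=0,\eta_2,\dots,\eta_k$, and build $f_j$ from (17) with $\sigma=\sigma(\eta_j)$. Then

$$\mathrm{span}\{f_1,\dots,f_k\}=\mathrm{span}\{\psi_{\eta_1},\dots,\psi_{\eta_k}\}.$$

To see this, let $\mathcal R$ be the span before a step. By (17), $(1-\sigma x)f\in\mathcal R+x\mathcal R$. Partial fractions then give the inductive step.

It follows that $M_k=\mathbf p^TG^{-1}\mathbf p$, where $G$ is the Gram matrix of the $\psi_{\eta_j}$ and $\mathbf p_j=\psi_{\eta_j}(0)=1/(1+\eta_j/r)$.

As $N\to\infty$, (13) gives

$$m(\omega)\to\frac\omega{r_\infty(1-r_\infty\omega)},$$

locally uniformly on $\{|\omega|<1,\ \operatorname{Re}\omega<0\}$. For $\eta>0$ we have

$$\psi_\eta(x)=-\frac{r(1+r\eta)}{\eta\,(x-\lambda(-\eta))}.$$

By (14), $\langle1,\psi_\eta\rangle\to1$. For $\eta,\eta'>0$,

$$\langle\psi_\eta,\psi_{\eta'}\rangle=\frac{r^2(1+r\eta)(1+r\eta')}{\eta\eta'}\cdot\frac{m(-\eta)-m(-\eta')}{\lambda(-\eta)-\lambda(-\eta')}\to\frac1{1-\eta\eta'},$$

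with the quotient read as a derivative when $\eta=\eta'$.

Border the limiting matrix $[1/(1-\eta_i\eta_j)]$ with the point $\eta_0=-1/r_\infty$. Cauchy's determinant formula and a Schur complement give

$$M_k\to\frac1{r_\infty^{-2}-1}\Big[\prod_{j=1}^k\Big(\frac{1+r_\infty\eta_j}{r_\infty+\eta_j}\Big)^2-1\Big].\tag{19}$$

The convergence is locally uniform in distinct $\eta_2,\dots,\eta_k\in(0,1)$.

Define $\eta_j^*$ by

$$\Big(\frac{1+r_\infty\eta_j^*}{r_\infty+\eta_j^*}\Big)^2=\frac{1+j(r_\infty^{-2}-1)}{1+(j-1)(r_\infty^{-2}-1)}.$$

Then $0=\eta_1^*<\eta_2^*<\dots<1$. At these values the limit (19) equals $k$, and it is strictly decreasing in $\eta_k$. Apply the intermediate value theorem successively for $k=2,\dots,k_0$. For large $N$ this gives parameters $\eta_k\to\eta_k^*$ with $M_k=k$ exactly. Hence $f_j(0)=1$ for $j\le k_0$.

### 3) The remaining steps

We show by induction that for $k_0\le k<n$ there is a chain of length $k$ in which all $f_j(0)^2$ are integers and

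$$\ell_1\le2k\lambda_+/N.\tag{20}$$

For $k=k_0$, use the test vector $P\varphi$. Since $J\varphi=0$,

$$\langle P\varphi,JP\varphi\rangle=\langle(I-P)\varphi,J(I-P)\varphi\rangle\le\lambda_+k_0.$$

Also $\|P\varphi\|^2=N-k_0\ge N/2$. This proves (20) for $k=k_0$.

Now suppose (20) holds and $D\ge2$. By (18), $\ell_1\le\lambda_-/2$, so (16) gives $\varphi_1^2\ge N/2$. On the other hand, $\varphi_1^2\le N-M_k\le N-k_0$, so (16) also gives $\ell_1\ge\lambda_-k_0/N\ge2\lambda_+/N$. Therefore

$$(\ell_1/\ell_D)\,\varphi_1^2\ge1.\tag{21}$$

For the vector (17), we have $1=\sum_it_i^2\varphi_i^2\le t_Df(0)$. Hence

$$f(0)^2\ge\frac{f(0)}{t_D}\ge\varphi_D^2+\frac{t_1}{t_D}\,\varphi_1^2.\tag{22}$$

At $\sigma=0$, (21) and (22) give $f(0)^2\ge\varphi_D^2+1$. As $\sigma\uparrow1/\ell_D$, we have $f\to v_D$ and $f(0)^2\to\varphi_D^2$. We can thus choose $\sigma$ with

$$f(0)^2=\lfloor\varphi_D^2\rfloor+1.$$

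For this choice, $t_1\varphi_1^2\le1$. Indeed, if $\varphi_D<1$, then $t_1\varphi_1^2\le f(0)=1$. If $\varphi_D\ge1$, then (22) gives $t_1\varphi_1^2\le t_D\le1/\varphi_D\le1$. Consequently

$$\langle f,v_1\rangle^2=t_1^2\varphi_1^2\le1/\varphi_1^2\le2/N.$$

The normalized projection of $v_1$ onto $f^\perp$ lies in the new complement. Its squared component along $v_1$ is at least $1-2/N$. Its Rayleigh quotient is therefore at most $\ell_1+2\lambda_+/N$, which proves (20) for $k+1$.

When $D=1$, append $f=v_1$. Then $f(0)^2=N-M_{n-1}$ is a positive integer. The resulting chain of length $n$ is the required basis. ∎
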